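# The Exact Worst-Case ε-DR Privacy of Linear Dimensionality Reduction: A Sharp Plank Theorem for Real Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a party's mapping function is stolen in collaborative data analysis, its records are protected only by the dimensions that the function discards. We ask how much protection can be guaranteed to every one of $n$ arbitrary real records by discarding $d$ dimensions. We prove that the optimal relative reconstruction error is exactly $\sqrt{d/n}$ for all $n\ge d\ge d_0$, where $d_0$ is an absolute constant. Equivalently, orthonormal systems have the largest Kolmogorov $d$-width among all $n$-point subsets of the unit ball of a real Hilbert space. This statement is false for $d=1$.

## 1 Introduction

### 1.1 Background

In collaborative data analysis, each party sends a dimensionality reduced copy of its records to an analyst. Imakura, Bogdanova, Yamazoe, Omote and Sakurai [1] describe two layers of protection. The mapping function is secret, and a stolen mapping function still cannot be inverted exactly. They measure the second layer by the smallest relative reconstruction error in the dataset, a worst-case variant of ε-DR privacy [2].

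For principal component analysis (PCA), they observe a value below $10^{-5}$. They raise it by down-sampling, that is, by deleting the records that are reconstructed too well. They also suggest imposing the privacy level as a constraint on the mapping function. This raises a question that they do not address: for which privacy levels is that constraint always feasible?

### 1.2 Main purposes and contributions

Let $\varepsilon(n,d)$ be the largest level that every dataset of $n$ real records can reach under some linear map discarding $d$ dimensions. Orthonormal records give $\varepsilon(n,d)\le\sqrt{d/n}$. Our purpose is to decide whether any dataset is worse. The contributions are as follows.

- We prove $\varepsilon(n,d)=\sqrt{d/n}$ for all $n\ge d\ge d_0$, with no other relation between $n$ and $d$ (Theorem 5).
- For $d_0\le d\le 2n/3$, we prove that only pairwise orthogonal records are extremal (Theorem 4).
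- We obtain a sharp exchange rate between deleted records and discarded dimensions (Theorem 6).

The constant $d_0$ is not computed. For $2\le d<d_0$, the exact value remains open in general, and we prove $\varepsilon(n,d)^2\ge d/(n+d)$ (Theorem 1).

### 1.3 Related Work

Later studies of privacy in collaborative data analysis treat the identifiability of records [3] and collusion with the analyst [4]. The work closest to our question is in convex geometry.

The case $d=1$ is Fejes Tóth's zone conjecture, proved by Jiang and Polyanskii [5]. It gives $\varepsilon(n,1)=\sin(\pi/2n)$, which is less than $1/\sqrt n$ for $n\ge3$. Over the complex field, Ball's plank theorem [6] gives $1/\sqrt n$. Ortega-Moreno [7] simplified Ball's proof, and Glazyrin, Karasev and Polyanskii [8] extended it to polynomials. These results, like the recent strong polarization inequalities [9, 10], select a single vector. At the other end, the case $d=n-1$ follows from a theorem of Ball and Prodromou [11]. The width of an orthonormal system is classical [12].

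For intermediate $d$, published results give the following lower bounds on $\varepsilon(n,d)^2$.

- Applying [6] to $\lfloor d/2\rfloor$ groups of records gives $1/\lceil n/\lfloor d/2\rfloor\rceil$, which is about $d/(2n)$.
- Rounding the semidefinite relaxation of fair PCA [13] gives $(d-\sqrt{2n})/n$.
- A random projection gives $(1-O(\sqrt{(\log n)/d}))\,d/n$.

Our proof removes these losses in two steps. We first show that a counterexample must be nearly orthonormal, and then solve nearly orthonormal instances exactly. Several ideas are borrowed. Maximizing a potential follows [6, 7]. Counting dimensions in a second-order condition, and averaging over tangent directions, are familiar from low-rank semidefinite programming [14, 15]. Correcting an approximate frame by means of a spectral gap appears in [16].

## 2 Worst-case privacy of intermediate representations

### 2.1 Outline of the setting

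A party holds nonzero records $x_1,\dots,x_n\in\mathbb R^m$ and a matrix $B\in\mathbb R^{m\times\widetilde m}$ of full column rank. It releases the vectors $B^{\rm T}x_j$. The attacker in [1] knows $B$ and a center $\mu$, and forms
$$x_j'=\mu+BB^\dagger(x_j-\mu).$$
Thus $x_j-x_j'=P(x_j-\mu)$, where $P=I-BB^\dagger$ is an orthogonal projection of rank $d=m-\widetilde m$. Every such projection arises from some $B$.

We take $\mu=0$. For another center, our lower bounds hold with the error measured relative to $\|x_j-\mu\|$.

### 2.2 Problem formulation

For $1\le d\le\min(m,n)$ and $X=(x_1,\dots,x_n)$, define
$$\varepsilon(X,d)=\max_{\operatorname{rank}P=d}\ \min_j\frac{\|Px_j\|}{\|x_j\|},\qquad \varepsilon(n,d)=\inf_{m,X}\varepsilon(X,d).$$
All projections in this paper are orthogonal.

We may assume $\|x_j\|=1$. Then $\|Px_j\|^2=1-\operatorname{dist}(x_j,W)^2$, where $W$ is the range of $P$. These distances do not increase if we project $W$ onto the span of the records, or if we enlarge $W$. Hence $\varepsilon(X,d)$ depends only on the Gram matrix $G=(g_{ij})$. From now on the records are unit vectors in $\mathbb R^n$, and we exclude the trivial case $d=n$. Put
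$$\delta=d/n,\qquad k=n-d.$$
For orthonormal records, $\sum_j\|Px_j\|^2=d$. Therefore $\varepsilon(n,d)^2\le\delta$.

We write $G_T$ for a principal submatrix, $\circ$ for the entrywise product, and $\operatorname{diag}M$ for the vector of diagonal entries. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. Constants in $O(\cdot)$ are absolute.

## 3 Variational analysis

### 3.1 Optimality conditions

Fix $0<t<1$ and $1\le p\le d/2$, and let
$$\psi(s)=\int_0^s\min\{1,(t/u)^p\}\,du .$$
Let $P$ maximize $\sum_j\psi(\|Px_j\|^2)$ over projections of rank $d$, and let $W$ be its range. Set
$$b_j=Px_j,\quad y_j=x_j-b_j,\quad s_j=\|b_j\|^2,\quad w_j=\psi'(s_j),$$
$$S=\sum_jw_jx_jx_j^{\rm T},\qquad \eta=\sum_j(1-w_j).$$
We call record $j$ *exposed* if $s_j<t$. An exposed record has $w_j=1$.

Given a linear map $A:W^\perp\to W$, replace $W$ by $\{v+\theta A^{\rm T}v:v\in W\}$. Then $s_j$ becomes
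$$s_j+2\theta\langle b_j,Ay_j\rangle+\theta^2\bigl(\|Ay_j\|^2-\|A^{\rm T}b_j\|^2\bigr)+O_A(\theta^3).$$
At every $s$, including $s=t$, we have
$$\psi(s+h)\ge\psi(s)+\psi'(s)h-\mathbf 1_{s\ge t}\,\frac{p\,\psi'(s)}{2s}h^2+o(h^2)\qquad(h\to0).$$
The first-order condition gives $\sum_jw_jb_jy_j^{\rm T}=0$. Thus $S=\Lambda\oplus N$ on $W\oplus W^\perp$. The second-order condition gives
$$\operatorname{tr}(ANA^{\rm T})-\operatorname{tr}(A^{\rm T}\Lambda A)\le2p\sum_{i:\,s_i\ge t}\frac{w_i}{s_i}\langle b_i,Ay_i\rangle^2.\tag{1}$$
Let $z\in W^\perp$, and let $L\subseteq W$ be a subspace with projection $P_L$. Summing (1) over $A=vz^{\rm T}$, with $v$ in an orthonormal basis of $L$, yields
$$(\dim L)\,z^{\rm T}Nz-\|z\|^2\operatorname{tr}(P_L\Lambda)\le2p\sum_{i:\,s_i\ge t}w_i\frac{\|P_Lb_i\|^2}{s_i}\langle y_i,z\rangle^2.\tag{2}$$

We now bound $\bar\lambda=\operatorname{tr}\Lambda/d$. Since $w_js_j\le t\,w_j^{1-1/p}\le t\,(w_j+(1-w_j)/p)$,
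$$d\bar\lambda=\sum_jw_js_j\le t\,(n-\eta+\eta/p).\tag{3}$$
If $j$ is exposed, take $L=W$ and $z=y_j/\|y_j\|$ in (2). Record $j$ contributes $1-s_j$ to $z^{\rm T}Nz$ and nothing to the right side. Since $2p\le d$, every other record contributes at least as much to $d\,z^{\rm T}Nz$ as to the right side. Hence
$$\bar\lambda\ge1-s_j\quad\text{for every exposed } j.\tag{4}$$
These two estimates already give a bound for every $d\ge2$.

**Theorem 1.** *For $2\le d\le n$, we have $\varepsilon(n,d)^2\ge d/(n+d)$.*

*Proof.* Take $p=1$ and $t=d/(n+d)$. Then (3) gives $\bar\lambda\le1-t$, so by (4) no record is exposed. ∎

### 3.2 Structure of the hardest datasets

**Theorem 2.** *There is an absolute constant $K$ with the following property. If $16\le d\le2n/3$ and $\varepsilon(X,d)^2\le\delta$, then some index set $T$ satisfies*
$$n-|T|\le Kd^{3/4},\qquad\|G_T-I\|_{\rm F}^2\le Kd^{3/4},\qquad\|G_T\|\le K.\tag{5}$$

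*Proof.* Take $t=\delta(1+1/n)$. The exponent $p\in[2,d/4]$ is chosen below. By hypothesis some record has $s_j\le\delta<t$, so (3) and (4) give
$$\frac13\le1-\delta\le\bar\lambda\le1+\frac1n-\frac{\eta}{2n}.\tag{6}$$
In particular, $\bar\lambda\le2$ and $\eta\le4d$. Let $T=\{j:w_j\ge1/4\}$.

**Case 1: $n\le8d^2$.** Let $\lambda_1\le\dots\le\lambda_d$ and $\nu_1\ge\dots\ge\nu_k$ be the eigenvalues of $\Lambda$ and $N$, with orthonormal eigenvectors $v_i$ and $z_l$. Taking $L=W$ and $z=z_l$ in (2) gives $(d-2p)\nu_l\le d\bar\lambda$, so $\nu_l\le4$.

Call $(i,l)$ an *inversion* if $\lambda_i<\nu_l$. Sum (1) with $A=v_iz_l^{\rm T}$ over the inversions with fixed $l$, and then over those with fixed $i$. The right sides are at most $2p\nu_l$ and $2p\lambda_i/t$, respectively. Since $\lambda_i<4$ in any inversion,
$$\sum_i(\nu_l-\lambda_i)_+\le8p,\qquad\sum_l(\nu_l-\lambda_i)_+\le8p/\delta .$$
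The left side of (1) is positive definite on the span of the matrices $v_iz_l^{\rm T}$ indexed by inversions. The right side is a quadratic form of rank at most $n$. Hence there are at most $n$ inversions.

By the ordering of the eigenvalues, every inversion therefore has $il\le n$. Thus $i\le\sqrt d$ or $l\le n/\sqrt d$. It follows that
$$\Omega:=\sum_{i,l}(\nu_l-\lambda_i)_+\le\min\{4n,\ 16pn/\sqrt d\}.$$
On the other hand, (3) and $\operatorname{tr}S=n-\eta$ give
$$\sum_{i,l}(\lambda_i-\nu_l)=n\operatorname{tr}\Lambda-d\operatorname{tr}S\le d\eta/p+d\le5d^2/p .$$
Consequently,
$$\Delta:=\frac1d\sum_{i,l}|\lambda_i-\nu_l|\le\frac{5d}{p}+\frac{2\Omega}{d}.$$
If $n\le d^{7/4}$, choose $p=d/4$, which gives $\Delta\le20+8n/d$. Otherwise choose $p=d^{1/4}$, which gives $\Delta\le5d^{3/4}+32n/d^{5/4}$. In both ranges, $\Delta=O(d^{3/4})$ and $\delta\Delta=O(1)$.

By the triangle inequality,
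$$\sum_l|\nu_l-\bar\lambda|\le\Delta,\qquad\sum_i|\lambda_i-\bar\lambda|\le\frac{2d\Delta}{k}\le6\delta\Delta .$$
Hence $\|S\|=O(1)$ and $\|S-\bar\lambda I\|_{\rm F}^2=O(d^{3/4})$. The matrix $(\sqrt{w_iw_j}\,g_{ij})$ has the same eigenvalues as $S$. Therefore $\|G_T\|\le4\|S\|$, and
$$\sum_j(w_j-\bar\lambda)^2+\sum_{i\ne j}w_iw_jg_{ij}^2=O(d^{3/4}).$$
Each $j\notin T$ has $\bar\lambda-w_j\ge1/12$, so (5) follows.

**Case 2: $n>8d^2$.** Choose $p=2$ and put $\kappa=4/(d-1)$. Write $b_j=\sqrt{s_j}\,\omega_j$ with a unit vector $\omega_j\in W$, and define
$$a_j=\omega_j^{\rm T}\Lambda\omega_j-\bar\lambda,\qquad\gamma_j=\sum_{i\ne j}w_ig_{ij}^2,\qquad D_j=w_j+(1-\kappa)\gamma_j-\bar\lambda-2\kappa t .$$
Computing $x_j^{\rm T}Sx_j$ in two ways gives
$$w_j+\gamma_j=s_j(\bar\lambda+a_j)+y_j^{\rm T}Ny_j.\tag{7}$$
Since $\bar\lambda+a_j\ge0$ and $w_js_j\le t$, this implies
$$\sum_{i\ne j}w_i\langle y_i,y_j\rangle^2=y_j^{\rm T}Ny_j-w_j(1-s_j)^2\le\gamma_j+2t .$$
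Apply (2) with $z=y_j$ and $L=W\cap\omega_j^\perp$. The term $i=j$ vanishes, so
$$y_j^{\rm T}Ny_j\le(1-s_j)\Bigl(\bar\lambda-\frac{a_j}{d-1}\Bigr)+\kappa(\gamma_j+2t).$$
Substituting into (7) gives
$$D_j\le-\rho_ja_j,\qquad\rho_j=\frac{1-ds_j}{d-1}.\tag{8}$$
For $j\in T$ we have $s_j\le2t\le1/(2d)$, so $1/(2d)\le\rho_j\le1/(d-1)$.

If $j$ is exposed, the term $i=j$ is absent from (2) even for $L=W$. That choice gives $D_j\le s_ja_j$. Together with (8), this shows $D_j\le0$ for every exposed $j$, whatever the sign of $a_j$.

An exposed record exists, so $\bar\lambda\ge1-2\kappa t=1-O(1/n)$. By (6), $\eta=O(1)$, and hence $n-|T|=O(1)$. Also by (6),
$$D_j\ge\gamma_j/2-(1-w_j)-O(1/n),\tag{9}$$
so the negative parts of the $D_j$ sum to $O(1)$.

To bound the positive parts, put $\xi=\|\Lambda-\bar\lambda I\|_{\rm F}$. Then $|a_j|\le\xi$ and $\sum_jw_js_ja_j=\operatorname{tr}(\Lambda(\Lambda-\bar\lambda I))=\xi^2$. By (8),
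$$\sum_{j\in T}\frac{w_js_j}{\rho_j}D_j\le-\sum_{j\in T}w_js_ja_j\le-\xi^2+(n-|T|)\,t\xi\le O(t^2).$$
Each coefficient $w_js_j/\rho_j$ is at most $2dt$. If $j\in T$ and $D_j>0$, then $j$ is not exposed, so $w_js_j=t\sqrt{w_j}\ge t/2$. Its coefficient is then at least $(d-1)t/2$.

It follows that $\sum_{j\in T}(D_j)_+=O(1)$. By (9), $\|G_T-I\|_{\rm F}^2\le4\sum_{j\in T}\gamma_j=O(1)$, which proves (5). ∎

## 4 Privacy analysis

### 4.1 Privacy of nearly orthonormal datasets

Condition (5) still allows many arbitrary records, including repeated ones. To handle them, we start from a random projection with constant diagonal and then correct it. We use three standard facts, in which $\pm$ denotes independent uniform signs.

- **(F1)** For a convex function of a sum of vectors sampled from a finite population, the expectation without replacement is at most the expectation with replacement [17, 18].
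- **(F2)** Symmetric $r\times r$ matrices satisfy $\mathbb E\|\sum\pm M_i\|\le\sqrt{2\log(2r)}\,\|\sum M_i^2\|^{1/2}$ [19].
- **(F3)** A sum $v=\sum\pm v_i$ in a Hilbert space satisfies $(\mathbb E\|v\|^{2q})^{1/q}\le2q\,\mathbb E\|v\|^2$ for $q\ge1$ (Khintchine–Kahane).

**Theorem 3.** *There is an absolute constant $d_1\ge16$ with the following property. If $d_1\le d\le2n/3$ and (5) holds, then some projection of rank $d$ satisfies $\|Px_j\|^2=\delta$ for all $j$. Unless the records are orthonormal, another one satisfies $\|Px_j\|^2>\delta$ for all $j$.*

*Proof.* Here $o(\cdot)$ refers to $d\to\infty$, uniformly in $n$ and the records.

**Step 1: the space of constraints.** After an orthogonal change of coordinates, $x_j=G_T^{1/2}e_j$ for $j\in T$, where $\mathbb R^T\subseteq\mathbb R^n$. Since $|\sqrt u-1|\le|u-1|$, we have $\sum_{j\in T}\|x_j-e_j\|^2=O(d^{3/4})$.

Let $u_j=x_j$ if $j\in T$ and $\|x_j-e_j\|\le d^{-1/16}$. For the other $O(d^{7/8})$ indices, let $u_j=e_j$. Write $U=[u_1,\dots,u_n]=I+E$. Then
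$$\|E\|=O(1),\qquad\|E\|_{\rm F}^2=O(d^{3/4}),\qquad\max_j\|Ee_j\|\le d^{-1/16}.$$
For a diagonal matrix $C$,
$$UCU^{\rm T}-C=EC+UCE^{\rm T},\tag{10}$$
and this difference has Frobenius norm $o(\|C\|_{\rm F})$. In particular, $C\mapsto\operatorname{diag}(UCU^{\rm T})$ is a bijection onto $\mathbb R^n$.

Let $\mathcal M$ be the span of $I$, all $u_ju_j^{\rm T}$ and all $x_jx_j^{\rm T}$. Let $\mathcal Z$ consist of its elements with zero diagonal. Then
$$\mathcal M=\{UCU^{\rm T}\}\oplus\mathcal Z,\qquad r:=\dim\mathcal Z=O(d^{7/8}).$$
Fix an orthonormal basis $Z_1,\dots,Z_r$ of $\mathcal Z$.

Let $\mathcal L$ consist of the traceless elements of $\mathcal M$. It contains every $x_jx_j^{\rm T}-I/n$. Since the $u_j$ are unit vectors, each $M\in\mathcal L$ has the form
$$M=UCU^{\rm T}+Z,\quad\operatorname{tr}C=0,\quad Z\in\mathcal Z,\quad\|M\|_{\rm F}^2=(1+o(1))(\|C\|_{\rm F}^2+\|Z\|_{\rm F}^2).\tag{11}$$
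Steps 2 and 3 produce a projection $P_0$ of rank $d$ such that, for all $M\in\mathcal L$,
$$|\operatorname{tr}(P_0M)|\le o(\delta)\|M\|_{\rm F},\qquad\|(I-P_0)MP_0\|_{\rm F}\ge\tfrac13\sqrt\delta\,\|M\|_{\rm F}.\tag{12}$$

**Step 2: a random projection.** Put $\ell=\lfloor d/2\rfloor$ and $n'=\lfloor(n-1)/2\rfloor$. For $1\le f\le n'$, let $\Pi_f$ have entries $\frac2n\cos\frac{2\pi f(i-j)}n$. These are projections of rank two. They are orthogonal to each other and to $\Pi_0=\mathbf 1\mathbf 1^{\rm T}/n$.

Sample $f_1,\dots,f_\ell$ from $\{1,\dots,n'\}$ without replacement. Independently, let $\Sigma$ be a diagonal matrix of independent uniform signs $\sigma_i$. Set
$$P_0=\Sigma\Bigl((d-2\ell)\Pi_0+\sum_{i=1}^{\ell}\Pi_{f_i}\Bigr)\Sigma=\delta I+Q .$$
Then $P_0$ is a projection of rank $d$, and $Q$ has zero diagonal. Moreover $Q_{ij}=\sigma_i\sigma_jq_{ij}$, where $q_{ij}$ depends only on the frequencies.

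The off-diagonal entries of $\sum_{f=1}^{n'}\Pi_f$ have modulus at most $2/n$, so $\mathbb Eq_{ij}=O(1/n)$. By (F1),
$$\mathbb Eq_{ij}^4=O(\beta^4),\qquad\beta:=\sqrt d/n=\delta/\sqrt d .$$
We claim that each of the following holds with probability $1-o(1)$.

*(a) Every traceless diagonal $C$ satisfies $\|(I-P_0)CP_0\|_{\rm F}^2\ge\frac\delta6\|C\|_{\rm F}^2$.*

The left side is the quadratic form of $\delta I-P_0\circ P_0$ at $\operatorname{diag}C$. Let $\Phi\subset\mathbb Z_n$ consist of all $\pm f_i$, together with $0$ if $d$ is odd. The circulant matrix $P_0\circ P_0$ has eigenvalues $|\Phi\cap(\Phi+u)|/n$, and $u=0$ corresponds to the constant vector.

Only nonzero $u\in\Phi-\Phi$ matter. Each is given by one of at most $d^2$ expressions, involving at most two sampled frequencies. Fix an expression and condition on those frequencies. Each remaining element $f=\pm f_i$ satisfies $f-u\in\Phi$ with probability at most $\delta+O(1/n)$. Thus $|\Phi\cap(\Phi+u)|$ has conditional mean at most $2d/3+O(1)$.

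Replacing one frequency changes this count by at most $4$. Reveal the remaining frequencies one at a time. Azuma's inequality shows that the count exceeds $5d/6$ with probability exponentially small in $d$. A union bound over the expressions proves (a).

*(b) The following six quantities are $o(\delta^2)$:*
$$\sum_j(u_j^{\rm T}Qu_j)^2,\qquad\sum_a(\operatorname{tr}QZ_a)^2,\qquad\|\operatorname{diag}(E^{\rm T}QE)\|^2,$$
$$\|(E^{\rm T}E)\circ Q\|_{\rm F}^2,\qquad\sum_a\|\operatorname{diag}(QZ_a)\|^2,\qquad\sum_a\|\operatorname{diag}(QZ_aQ)\|^2 .$$

Products of signs over different index sets are orthogonal. Hence $\mathbb E(\operatorname{tr}QM)^2=O(\beta^2\|M\|_{\rm F}^2)$ for every fixed $M$. Also $u_j^{\rm T}Qu_j=\operatorname{tr}Q(u_ju_j^{\rm T}-e_je_j^{\rm T})$. So the first, third and fourth quantities have mean $O(\beta^2\|E\|_{\rm F}^2)$, and the second and fifth have mean $O(\beta^2r)$.

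For the sixth, $(QZ_aQ)_{ii}=\sum_{j\ne l}\sigma_j\sigma_l\,q_{ij}q_{il}(Z_a)_{jl}$ has second moment $O(\beta^4)$. Since $n\beta^2\le1$, this quantity also has mean $O(\beta^2r)$. All six means are $O(\delta^2d^{-1/8})$, and Markov's inequality proves (b).

*(c) Every $Z\in\mathcal Z$ satisfies $\operatorname{tr}(QZQZ)\le o(\delta)\|Z\|_{\rm F}^2$.*

In $\sum Q_{ij}Z_{jl}Q_{lh}Z_{hi}$, a nonzero term can repeat an index only through $i=l$ or $j=h$. The terms with a repeated index sum to
$$2\|\operatorname{diag}(QZ)\|^2-\sum_{i,j}Q_{ij}^2Z_{ij}^2,$$
which is at most $o(\delta^2)\|Z\|_{\rm F}^2$ by (b).

The terms with four distinct indices define a quadratic form on $\mathcal Z$. In the basis $(Z_a)$, each of its $r^2$ coefficients has second moment $O(\beta^4)$, because each product of four signs occurs at most $24$ times. The expected norm of this form is therefore $O(r\beta^2)=o(\delta)$. This proves (c).

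*(d) Every $Z\in\mathcal Z$ satisfies $|\operatorname{tr}(QZ^2)|\le o(\delta)\|Z\|_{\rm F}^2$.*

Assume $r\ge1$, and define $\Theta(M)=(\operatorname{tr}Z_aMZ_b)_{a,b}$. This linear map preserves positive semidefiniteness, and $\Theta(I)=I$. It suffices to show $\mathbb E\|\Theta(Q)\|=o(\delta)$.

The matrix $\bar Q=\mathbb E[Q\mid\Sigma]$ has zero diagonal and entries $\sigma_i\sigma_j\,O(1/n)$. As in (b), $\mathbb E\|\Theta(\bar Q)\|_{\rm F}=O(r/n)=o(\delta)$. The remainder is
$$\Theta(Q-\bar Q)=\sum_i\bigl(\Theta_i-\mathbb E[\Theta_i\mid\Sigma]\bigr),\qquad\Theta_i=\Theta(\Sigma\Pi_{f_i}\Sigma)\succeq0 .$$
By (F1), we may take the $f_i$ independent when bounding its expected norm. Let $\zeta$ be that expected norm for independent $f_i$.

Given $f_i$, the number $\operatorname{tr}\Theta_i=\sum_a\|Z_a\Sigma\Pi_{f_i}\|_{\rm F}^2$ is the squared norm of a random signed sum, with mean $2r/n$. By (F3) with $q=\log d$,
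$$\mathbb E\max_i\|\Theta_i\|=O((r\log d)/n).$$
Furthermore,
$$\sum_i\mathbb E[\Theta_i\mid\Sigma]\preceq\frac{\ell}{n'}I\preceq2\delta I,\qquad\Bigl\|\sum_i\Theta_i^2\Bigr\|\le\max_i\|\Theta_i\|\,\Bigl\|\sum_i\Theta_i\Bigr\|.$$
Symmetrization given $\Sigma$, (F2) and the Cauchy–Schwarz inequality now give
$$\zeta^2\le O\bigl((r\log^2d)/n\bigr)(\zeta+2\delta)=o(\delta)(\zeta+2\delta).$$
Thus $\zeta=o(\delta)$, which proves (d).

**Step 3: proof of (12).** Fix an outcome satisfying (a)–(d), and write $M$ as in (11). Since $M$ is traceless,
$$\operatorname{tr}(P_0M)=\sum_jC_{jj}\,u_j^{\rm T}Qu_j+\operatorname{tr}(QZ).$$
So (b) gives the first inequality in (12).

For the second, let $\mathcal E(M)=\|(I-P_0)MP_0\|_{\rm F}^2$. Every symmetric $M$ satisfies
$$\mathcal E(M)=\delta(1-\delta)\|M\|_{\rm F}^2+(1-2\delta)\operatorname{tr}(QM^2)-\operatorname{tr}(QMQM).$$
Therefore
$$\begin{aligned}\mathcal E(C+Z)={}&\mathcal E(C)+\delta(1-\delta)\|Z\|_{\rm F}^2+(1-2\delta)\bigl(2\operatorname{tr}(QZC)+\operatorname{tr}(QZ^2)\bigr)\\&-2\operatorname{tr}(QZQC)-\operatorname{tr}(QZQZ).\end{aligned}$$
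By (b), the two mixed traces are $o(\delta)\|C\|_{\rm F}\|Z\|_{\rm F}$. Using (a), (c), (d) and $1-\delta\ge1/3$, we obtain
$$\mathcal E(C+Z)\ge\bigl(\tfrac16-o(1)\bigr)\,\delta\,(\|C\|_{\rm F}^2+\|Z\|_{\rm F}^2).$$
It remains to control the difference (10). We have
$$\|ECP_0\|_{\rm F}^2\le\bigl(\delta d^{-1/8}+\|(E^{\rm T}E)\circ Q\|_{\rm F}\bigr)\|C\|_{\rm F}^2,$$
$$\|CE^{\rm T}P_0\|_{\rm F}^2\le\bigl(\delta d^{-1/8}+\|\operatorname{diag}(E^{\rm T}QE)\|\bigr)\|C\|_{\rm F}^2 .$$
Both are $o(\delta)\|C\|_{\rm F}^2$ by (b). Since $\|U\|=O(1)$ and $1/\sqrt6>1/3$, (12) follows.

**Step 4: exact correction.** Let $\pi_{\mathcal L}$ be the projection onto $\mathcal L$ in the Frobenius inner product. Fix $Y\in\mathcal L$ with $\|Y\|_{\rm F}\le\delta/d$. Let $P$ minimize
$$\|\pi_{\mathcal L}(P)-Y\|_{\rm F}+\tfrac14\sqrt\delta\,\|P-P_0\|_{\rm F}$$
over projections of rank $d$. By (12), the value at $P_0$ is $o(\delta)$, so $\|P-P_0\|_{\rm F}=o(\sqrt\delta)$. The second inequality of (12) therefore holds at $P$ with $1/4$ in place of $1/3$.

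Suppose that $M=\pi_{\mathcal L}(P)-Y$ is nonzero, and put $R=(I-P)MP\ne0$. Move $P$ through projections of rank $d$ with initial velocity $-(R+R^{\rm T})$. The first term decreases at rate
$$2\|R\|_{\rm F}^2/\|M\|_{\rm F}\ge\tfrac12\sqrt\delta\,\|R\|_{\rm F}.$$
The second term increases at rate at most $\frac{\sqrt2}{4}\sqrt\delta\,\|R\|_{\rm F}$. This contradicts minimality. Thus $\pi_{\mathcal L}(P)=Y$, and
$$\|Px_j\|^2-\delta=\operatorname{tr}\bigl(Y(x_jx_j^{\rm T}-I/n)\bigr)\quad\text{for all } j.\tag{13}$$
Taking $Y=0$ proves the first assertion.

Suppose a convex combination $\sum_j\theta_j(x_jx_j^{\rm T}-I/n)$ vanishes. Then the square matrix with columns $\sqrt{n\theta_j}\,x_j$ is orthogonal, so the records are orthonormal. If no such combination vanishes, let $Y$ be a small positive multiple of the combination of least norm. Then (13) is positive for every $j$. ∎

### 4.2 Privacy of arbitrary datasets for $d\le2n/3$

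**Theorem 4.** *If $d_1\le d\le2n/3$, then $\varepsilon(X,d)\ge\sqrt{d/n}$ for every dataset $X$. Equality holds if and only if the records are pairwise orthogonal.*

*Proof.* Suppose $\varepsilon(X,d)^2\le\delta$. Theorem 2 gives (5). Theorem 3 then shows that $\varepsilon(X,d)^2=\delta$ and that the normalized records are orthonormal. Conversely, orthonormal records satisfy $\varepsilon(X,d)^2\le\delta$. ∎

### 4.3 Privacy of arbitrary datasets for all $n\ge d$

For the remaining range, we construct the $k$ retained dimensions instead. We use the following theorem of Ball and Prodromou [11].

- **(F4)** For every subspace $\mathcal K\subseteq\mathbb R^s$, there is a random vector $b\in\mathcal K\cap[-1,1]^s$ with $\mathbb E\,bb^{\rm T}\succeq P_{\mathcal K}$.

**Theorem 5.** *There is an absolute constant $d_0$ such that*
$$\varepsilon(n,d)=\sqrt{d/n}\qquad\text{for all } n\ge d\ge d_0 .$$

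*Proof.* By Theorem 4, we may assume $1\le k<n/3$. By continuity, we may assume that the records form a basis of $\mathbb R^n$. Let $h_1,\dots,h_n$ be the dual basis. Its Gram matrix $H=G^{-1}$ satisfies $H_{jj}\ge1$.

For an index set $J$, let $\mathcal H_J=\operatorname{span}\{h_j:j\in J\}$. This space is orthogonal to $x_j$ for $j\notin J$. For $j\in J$, the projections of the $x_j$ onto $\mathcal H_J$ have Gram matrix $(H_J)^{-1}$. Hence $\operatorname{tr}(H_J)^{-1}\le|J|$. Let $x_j^J$ denote these projections after normalization.

Call $J$ *admissible* if some $V\in\mathbb R^{n\times k}$ with columns in $\mathcal H_J$ satisfies
$$\|V^{\rm T}x_j\|\le1\ \text{ for all } j,\qquad V^{\rm T}V\succeq(|J|/k)\,I .$$
It suffices to show that $\{1,\dots,n\}$ is admissible. Indeed, then $x_j^{\rm T}V(V^{\rm T}V)^{-1}V^{\rm T}x_j\le k/n$ for all $j$. The projection onto the orthogonal complement of the range of $V$ therefore has $\|Px_j\|^2\ge d/n$.

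We use two rules.

1. *A disjoint union of admissible sets is admissible.* Given $V_1$ and $V_2$, the polar decomposition provides an orthogonal $O$ with $V_1^{\rm T}V_2O$ symmetric and positive semidefinite. Take $V=V_1+V_2O$.
2. *A set $J$ is admissible if every $x_j^J$ has squared projection at most $k/|J|$ on some common $k$-dimensional subspace of $\mathcal H_J$.* Take $V$ to be $\sqrt{|J|/k}$ times an orthonormal basis of that subspace. In particular, every set of size $k$ is admissible.

If $k\ge d_1$, apply Theorem 4 in $\mathcal H_J$ with rank $|J|-k$. By rule 2, every $J$ with $2k\le|J|\le3k$ is admissible. The full index set splits into one such set and sets of size $k$, so rule 1 applies.

It remains to treat each of the finitely many $k<d_1$ for sufficiently large $n$. We claim that there is $\tau=\tau(k)>0$ such that $J$ is admissible whenever $|J|=k+1$ and all entries of $H_J-I$ have modulus at most $\tau$.

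Write the Gram matrix of the $x_j^J$ as $I+A$, and put $a=\max|A_{ij}|$. The matrix $A$ has zero diagonal, and $a\to0$ as $\tau\to0$. Align two signs with a largest entry of $A$ and average over the others. This gives a sign vector $\sigma$ with $\sigma^{\rm T}A\sigma\ge2a$. For small $\tau$,
$$\sigma^{\rm T}(I+A)^{-1}\sigma\le k+1-2a+O_k(a^2)\le k+1 .$$
So the vector $u\in\mathcal H_J$ with $\langle u,x_j^J\rangle=\sigma_j$ has $\|u\|^2\le k+1$. Rule 2, applied to $u^\perp\cap\mathcal H_J$, proves the claim.

Now choose a maximal disjoint family consisting of singletons $\{j\}$ with $H_{jj}>1+\tau$ and pairs $\{i,j\}$ with $|H_{ij}|>\tau$. Put $L=\lceil2k^2/\tau\rceil$.

*Suppose the family has fewer than $L$ members.* For large $n$, we can choose $n\bmod k$ disjoint sets of size $k+1$ outside its union. They are admissible by maximality and the claim. The remaining indices split into sets of size $k$, and rule 1 applies.

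*Suppose it has at least $L$ members.* For large $n$, partition the indices into $J_1,\dots,J_k$, where $J_1$ contains $L$ members and $|J_i|=\lceil n/k\rceil+2k$ for $i\ge2$. Then $|J_1|\ge n/k-2k^2$.

Choose random signs on $J_1$, independent except that $\sigma_i\sigma_j=\operatorname{sign}H_{ij}$ on the selected pairs. Then
$$\mathbb E\Bigl\|\sum_{j\in J_1}\sigma_jh_j\Bigr\|^2\ge|J_1|+L\tau\ge n/k .$$
Let $v_1$ be a value of this sum with $\|v_1\|^2\ge n/k$.

For $i=2,\dots,k$ in turn, let $\mathcal K$ consist of those $b\in\mathbb R^{J_i}$ for which $\sum_jb_jh_j$ is orthogonal to $v_1,\dots,v_{i-1}$. By (F4) and the Cauchy–Schwarz inequality, one such sum $v_i$ has all $|b_j|\le1$ and
$$\|v_i\|^2\ge\operatorname{tr}(P_{\mathcal K}H_{J_i})\ge\frac{(\dim\mathcal K)^2}{\operatorname{tr}(H_{J_i})^{-1}}\ge\frac{(|J_i|-k)^2}{|J_i|}\ge\frac nk .$$
The matrix $V=[v_1,\dots,v_k]$ has orthogonal columns. Each $V^{\rm T}x_j$ has at most one nonzero entry, of modulus at most $1$. So the full index set is admissible.

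Finally, take $d_0$ larger than $d_1$ and the finitely many thresholds on $n$ just obtained. ∎

### 4.4 Privacy without down-sampling

A party may prefer to repair a map that it already has, such as PCA.

**Theorem 6.** *Suppose that exactly $q$ records have relative error below $\varepsilon<1$ under $B$. Let $d\le\widetilde m$ satisfy*
$$d\ge\max\{d_0,\ q\varepsilon^2\}\qquad\text{or}\qquad d\ge\max\{2,\ q\varepsilon^2/(1-\varepsilon^2)\}.$$
*Then removing $d$ suitable dimensions from the range of $B$ gives every record relative error at least $\varepsilon$. For $q\le\widetilde m$, there are datasets for which $d\ge q\varepsilon^2$ is necessary.*

*Proof.* Project the $q$ records onto the range of $B$ and normalize them. These projections are nonzero because $\varepsilon<1$. By Theorem 5 or Theorem 1, the range contains a $d$-dimensional subspace on which each normalized vector has squared projection at least $\varepsilon^2$. If $d\ge q$, this is immediate.

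Remove that subspace. For each of the $q$ records, the squared relative error rises from some value $e$ to at least $e+(1-e)\varepsilon^2\ge\varepsilon^2$. No other error decreases.

For necessity, take $q$ orthonormal records in the range of $B$. After removing $d$ dimensions, their squared errors sum to at most $d$. ∎

### 4.5 Remarks on privacy analysis

- Theorem 5 says that, for $n\ge d\ge d_0$, any $n$ points in the unit ball of a real Hilbert space lie within $\sqrt{1-d/n}$ of a subspace of dimension at most $d$. This bound is sharp.
- The sufficient condition in [1] for equivalence with centralized analysis requires all parties to use the same range. Suppose $c$ parties hold $n$ records each, with $d_0\le d\le n$ and $m\ge cn$. That requirement lowers the optimal guarantee from $\sqrt{d/n}$ to exactly $\sqrt{d/(cn)}$.
- To reach $\varepsilon=0.2$, the experiment in [1] deletes about 44 of every 100 records. Under the convention of Section 2.1, Theorem 6 brings any 48 records to that level by removing two dimensions.
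- These guarantees concern the linear reconstruction defined in [1]. They do not cover attackers with further knowledge of the data, and they do not bound the effect on prediction accuracy.

## 5 Conclusions

We determined the worst-case ε-DR privacy of linear dimensionality reduction for real data. It equals $\sqrt{d/n}$ for every $n\ge d$, once the number $d$ of discarded dimensions exceeds an absolute constant. Thus the gap between the real and complex plank bounds, present for a single direction, disappears for real subspaces of sufficiently large dimension.

We expect that $d_0=2$ suffices, but have not proved it. For $2\le d<d_0$, Theorem 1 determines $\varepsilon(n,d)^2$ up to a factor $1+d/n$.

## References

[1] A. Imakura, A. Bogdanova, T. Yamazoe, K. Omote, T. Sakurai, Accuracy and privacy evaluations of collaborative data analysis, arXiv:2101.11144.

[2] H. Nguyen, D. Zhuang, P.-Y. Wu, M. Chang, AutoGAN-based dimension reduction for privacy preservation, Neurocomputing 384 (2020).

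[3] A. Imakura et al., Non-readily identifiable data collaboration analysis for multiple datasets including personal information, arXiv:2208.14611.

[4] K. Nosaka, Y. Suetake, Y. Takano, Y. Okada, A. Yoshise, Geometric data perturbation with noisy-anchor alignment for privacy-preserving collaborative learning, arXiv:2608.18749.

[5] Z. Jiang, A. Polyanskii, Proof of László Fejes Tóth's zone conjecture, Geom. Funct. Anal. 27 (2017).

[6] K. Ball, The complex plank problem, Bull. London Math. Soc. 33 (2001).

[7] O. Ortega-Moreno, The complex plank problem, revisited, arXiv:2111.03961.

[8] A. Glazyrin, R. Karasev, A. Polyanskii, Covering by planks and avoiding zeros of polynomials, arXiv:2112.05382.

[9] Á. D. Martínez, O. Ortega-Moreno, Polarization problems and Coxeter systems, arXiv:2605.28744.

[10] D. Galicer, O. Ortega-Moreno, D. Pinasco, Strong polarization and entropy, arXiv:2606.02567.

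[11] K. Ball, M. Prodromou, A sharp combinatorial version of Vaaler's theorem, Bull. London Math. Soc. 41 (2009).

[12] A. Pinkus, n-Widths in Approximation Theory, Springer, 1985.

[13] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala, Multi-criteria dimensionality reduction with applications to fairness, NeurIPS, 2019.

[14] N. Boumal, V. Voroninski, A. S. Bandeira, The non-convex Burer–Monteiro approach works on smooth semidefinite programs, NeurIPS, 2016.

[15] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, COLT, 2017.

[16] T. C. Kwok, L. C. Lau, A. Ramachandran, Spectral analysis of matrix scaling and operator scaling, FOCS, 2019.

[17] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).

[18] D. Gross, V. Nesme, Note on sampling without replacing from a finite collection of matrices, arXiv:1001.2738.

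[19] J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).
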